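# NECESSITY OF A SMOOTH RENORM IN THE MEAN VALUE INEQUALITY FOR QUANTITATIVE SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel, Corvellec and Lassonde proved an Approximate Mean Value Inequality for an abstract subdifferential $\partial$ on any Banach space with a $\partial$-smooth renorm. We show that this hypothesis is also necessary when $\partial$ is *quantitative*. This means that a convex function is $\partial$-differentiable exactly when its second difference lies in one of countably many closed convex sets, subject to simple order and scaling conditions. If no such renorm exists, some concave Lipschitz function with uniformly continuous derivative has no $\partial$-subgradient at all. Two applications follow. For $1\le s<2$, the inequality holds for subgradients whose remainder satisfies a Dini condition of order $s$ if and only if the space has a renorm with modulus of smoothness of power type greater than $s$. It holds for some quantitative subdifferential contained in the Gâteaux subdifferential if and only if the space has a uniformly Gâteaux smooth renorm.

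## 1. INTRODUCTION

Smooth norms are the usual source of subgradients on a Banach space $X$. Borwein and Preiss [2] derived from such a norm the dense subdifferentiability of lower semicontinuous functions, with subgradients that inherit the quality of the norm. Aussel, Corvellec and Lassonde [1] gave this an axiomatic form. They attached to each abstract subdifferential $\partial$ a notion of $\partial$-smooth norm, and deduced from it an Approximate Mean Value Inequality and a series of subdifferential criteria. Their definition has a peculiar feature: it requires the $\partial$-differentiability of the series $\sum_n\mu_n\|x-v_n\|^2$, and not only of the norm. This requirement appears to be dictated by the proof.

We ask whether it is dictated by the conclusion. *If $\partial$ satisfies the mean value inequality, must $X$ have a $\partial$-smooth renorm?* Some restriction on $\partial$ is to be expected. Lower semicontinuous functions on an Asplund space are densely Fréchet subdifferentiable [7], yet Haydon [10] constructed an Asplund space with no Gâteaux smooth renorm.

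Theorem 4.1 answers the question positively for every *quantitative* subdifferential. Roughly speaking, these are the subdifferentials for which differentiability is expressed by a closed convex estimate on the remainder, with a constant that may depend on the point. The estimate need not be given by one modulus, and it may depend on the direction. In this class the definition of [1] is exact. Pointwise smoothness of the norm is too weak to replace it, and the existence of one admissible remainder valid at all points is too strong (§6).

The theorem reduces questions on subgradients to renorming questions, and we solve several of these. Dini conditions of order $s\in[1,2)$ turn out to improve themselves: they force a renorm of power type strictly greater than $s$. Quantitative subdifferentials contained in the Gâteaux subdifferential detect the uniformly Gâteaux smooth spaces. Those contained in the Fréchet subdifferential can satisfy the inequality only in reflexive spaces.

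The closest earlier work concerns remainders of power type. Fabian [6] studied the spaces on which convex functions are densely Lipschitz-smooth. Deville, Godefroy and Zizler [4] obtained norms of power type from pointwise smooth bump functions, assuming the Radon–Nikodým property. Fabian, Hájek and Vanderwerff [8] characterized superreflexivity by supporting functions with locally Hölder derivative. The last two results start from a function that is smooth on an open set, whereas we are given only one good point for each function. Recently Wang [13, §4] gave characterizations, in arbitrary Banach spaces, through Lipschitz smooth points and proximal subgradients. We claim no priority for that case, which is $s=2$ in Theorem 5.1. Our contribution is the converse for the whole quantitative class, and its consequences beyond a fixed power.

Quantitative subdifferentials are defined in §2. In §3 we prove an alternative: either the norm has a convex majorant that is smooth everywhere, or there are convex functions that are smooth nowhere on large balls. The main theorem follows in §4. Remainders measured by the norm are treated in §5, and direction-dependent remainders in §6.

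## 2. NOTATIONS AND DEFINITIONS

We write $X$ for a nonzero real Banach space, and $B$, $B^*$ for the closed unit balls of $X$, $X^*$. Functions $f:X\to\mathbb R\cup\{+\infty\}$ are proper and lower semicontinuous. Following [1], a *subdifferential* assigns to each such $f$ and each $x$ a set $\partial f(x)\subset X^*$, in such a way that:

- (P1) for convex $f$, $\partial f$ is the subdifferential of convex analysis;
- (P2) $0\in\partial f(x)$ at each local minimum $x\in\operatorname{dom}f$;
- (P3) $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$ if $g$ is real-valued, convex, continuous and $\partial$-differentiable at $x$.

Here $g$ is *$\partial$-differentiable* at $x$ if $\partial g(x)$ and $\partial(-g)(x)$ are nonempty. For continuous convex $g$, only the second condition matters. A norm $N$ is *$\partial$-smooth* if the functions

$$d^2_{[a,b]}=\min_{c\in[a,b]}N^2(\cdot-c),\qquad \Delta_2=\sum_n\mu_nN^2(\cdot-v_n)$$

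are everywhere $\partial$-differentiable, for all segments $[a,b]$, all convergent sequences $(v_n)$ and all $\mu_n\ge0$ with sum $1$. A *renorm* is an equivalent norm. The Gâteaux and Fréchet subdifferentials are denoted by $\partial^G$ and $\partial^F$.

We say that $\partial$ *satisfies the mean value inequality* if the following holds for every $f$, every $a\in\operatorname{dom}f$, every $b\ne a$ and every real $r\le f(b)$. There are $c\in[a,b)$, $x_n\to c$ with $f(x_n)\to f(c)$, and $x_n^*\in\partial f(x_n)$ such that

$$\liminf_n\langle x_n^*,c-x_n\rangle\ge0,\qquad \liminf_n\langle x_n^*,b-a\rangle\ge r-f(a).$$

For a convex $g:X\to\mathbb R$ put

$$D_xg(h):=g(x+h)+g(x-h)-2g(x).$$

This function of $h$ is nonnegative, even and convex, and it vanishes at $0$. Clearly

$$g\le\tilde g\ \text{ and }\ g(x)=\tilde g(x)\quad\Longrightarrow\quad D_xg\le D_x\tilde g. \tag{2.1}$$

If $N$ is a norm, expanding the squares and using $|N(x\pm h)-N(x)|\le N(h)$ gives

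$$2N(x)D_xN(h)\le D_xN^2(h)\le2N(x)D_xN(h)+2N(h)^2. \tag{2.2}$$

Homogeneity and convexity give

$$D_{\lambda x}N^2(h)=\lambda^2D_xN^2(h/\lambda)\le\lambda D_xN^2(h)\qquad(\lambda\ge1). \tag{2.3}$$

Let $\mathcal C$ be the set of continuous convex $g:X\to\mathbb R$ that are bounded above by a multiple of $1+\|\cdot\|^2$. For $p:X\to[0,\infty)$ write $\hat p(r):=\sup_{rB}p$.

**Definition 2.1.** A set $\mathcal K$ of functions $p:X\to[0,\infty)$ is a *rate* if:

- (R1) $\mathcal K$ is nonempty, convex, and closed in the topology of pointwise convergence;
- (R2) $0\le q\le p\in\mathcal K$ implies $q\in\mathcal K$;
- (R3) $\|\cdot\|^2\in\mathcal K$, and $\lambda^{-2}p(\lambda\,\cdot)\in\mathcal K$ whenever $p\in\mathcal K$ and $|\lambda|\ge1$.

If $\mathcal K$ is a rate and $a\ge1$, then $a\mathcal K$ is a rate containing $\mathcal K$. To an increasing sequence $(\mathcal K_n)$ of rates we associate the convex cone $\mathcal R:=\bigcup_nn\mathcal K_n$.

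**Definition 2.2.** A subdifferential $\partial$ is *quantitative* if there is an increasing sequence of rates such that, for all $g\in\mathcal C$ and $x\in X$,

$$g\text{ is }\partial\text{-differentiable at }x\iff D_xg\in\mathcal R.$$

This notion is unaffected by renorming, since all the $\mathcal K_n$ may be multiplied by a constant. The next proposition is our source of examples.

**Proposition 2.3.** *Let $(\mathcal K_n)$ be an increasing sequence of rates such that $p(th)=o(t)$ as $t\searrow0$, for all $p\in\mathcal R$ and $h\in X$. For $x\in\operatorname{dom}f$, let $\partial^{\mathcal R}f(x)$ be the set of $x^*$ such that, for some $p\in\mathcal R$,*

$$f(x+h)\ge f(x)+\langle x^*,h\rangle-p(h)\quad\text{for all }h\text{ near }0.$$

*Let $\partial^{\mathcal R}f(x)=\emptyset$ for $x\notin\operatorname{dom}f$. Then $\partial^{\mathcal R}$ is a quantitative subdifferential with rates $\mathcal K_n$, and $\partial^{\mathcal R}\subset\partial^G$.*

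*Proof.* The inclusion and (P2) are clear, and (P1) follows from the inclusion. Let $g$ be convex and continuous, and let $-y^*\in\partial^{\mathcal R}(-g)(x)$. For some $p\in\mathcal R$,

$$g(x+h)\le g(x)+\langle y^*,h\rangle+p(h)\quad\text{near }0. \tag{2.4}$$

Hence $y^*$ is the Gâteaux derivative of $g$ at $x$. If $x^*\in\partial^{\mathcal R}(f+g)(x)$, subtracting (2.4) gives $x^*-y^*\in\partial^{\mathcal R}f(x)$. This proves (P3).

If $g\in\mathcal C$, then (2.4) and the growth condition give $D_xg\le p+p(-\,\cdot)+C\|\cdot\|^2$ on $X$, for some $C$. Thus $D_xg\in\mathcal R$. Conversely, any convex subgradient $y^*$ of $g$ at $x$ satisfies (2.4) with $p=D_xg$. $\square$

**Main examples:** (1) Let either $1<s\le2$ and $m=\infty$, or $1\le s<2$ and $1\le m<\infty$. For $x\in\operatorname{dom}f$, declare $x^*\in\partial^{s,m}f(x)$ if, for some $r_0>0$,

$$r\mapsto r^{-s}\sup_{\|h\|\le r}\big(f(x)+\langle x^*,h\rangle-f(x+h)\big)\quad\text{belongs to }L_m\big((0,r_0),dr/r\big).$$

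For $m=\infty$ these are the Hölder subdifferentials of [2], and $\partial^{2,\infty}$ is the Lipschitz-smooth one. For $m<\infty$ the requirement is a Dini condition of order $s$.

Let $\mathcal K$ consist of those $p$ for which $q:=(p-\|\cdot\|^2)^+$ satisfies

$$\|r^{-s}\hat q(r)\|_{L_m((0,\infty),dr/r)}\le1.$$

The left side is convex and nondecreasing in $p$, and the scaling in (R3) multiplies it by $|\lambda|^{s-2}\le1$. It is also lower semicontinuous in $p$. Indeed, each $\hat q(r)$ is, and for $m<\infty$ the integral is a supremum of finite lower sums because $\hat q$ is monotone. So $\mathcal K$ is a rate. With $\mathcal K_n=\mathcal K$ we have $\partial^{s,m}=\partial^{\mathcal R}$, as one sees by setting the remainder equal to $0$ outside a small ball.

(2) The Clarke–Rockafellar subdifferential is quantitative, with $\mathcal K_n$ the set of all nonnegative functions.

(3) Direction-dependent examples appear in §6.

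## 3. EXISTENCE OF SMOOTH MAJORANTS

The following alternative is the basis of the paper. It does not use (R3).

**Theorem 3.1** (Alternative). *Let $\mathcal K$ satisfy* (R1) *and* (R2). *At least one of the following holds.*

(a) *There are $M\ge0$ and an even convex $1$-Lipschitz function $G$ such that $\|\cdot\|\le G\le\|\cdot\|+M$ and $D_xG\in\mathcal K$ for every $x\in X$.*

(b) *For every $R>0$ there is an even convex $1$-Lipschitz function $g$, with Lipschitz Fréchet derivative, such that $D_xg\notin\mathcal K$ for every $x\in RB$.*

*Proof.* For a finitely supported probability measure $\nu$ on $X$, put $\sigma(\nu):=\frac12\sup_{p\in\mathcal K}\int p\,d\nu$. A *test* is a pair $T=(\nu,\kappa)$ with $\kappa$ real and $\kappa>\sigma(\nu)$. It acts on convex functions by

$$Tg(x):=\int\frac{g(x+h)+g(x-h)}2\,d\nu(h)-\kappa=g(x)+\frac12\int D_xg\,d\nu-\kappa.$$

The first expression shows that $T$ preserves order.

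*Step 1. If $D_xg\notin\mathcal K$, then $Tg(x)>g(x)$ for some test $T$.* By the Hahn–Banach theorem in $\mathbb R^X$, there are finitely many distinct points $h_i$ and reals $c_i$ with

$$\sum_ic_iD_xg(h_i)>\sup_{p\in\mathcal K}\sum_ic_ip(h_i)\ge0.$$

By (R2), any $p\in\mathcal K$ may be set equal to $0$ at those $h_i$ with $c_i<0$. So replacing each $c_i$ by $c_i^+$ leaves the supremum unchanged, and it does not decrease the left side. After normalization we get $\nu$ with $\frac12\int D_xg\,d\nu>\sigma(\nu)$. Choose $\kappa$ strictly between these two numbers.

*Step 2.* Let $\mathcal F$ be the smallest family of functions that contains $|x^*|$ for every $x^*\in B^*$ and is stable under the operations

$$(g,g')\mapsto\max(g,g'),\qquad g\mapsto\max(g,Tg)\quad(T\text{ a test}).$$

Each member of $\mathcal F$ is even, and is a maximum of finitely many affine functions with slopes in $B^*$. We claim that each $g\in\mathcal F$ has a finite set $\mathcal T_g$ of tests such that

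$$g(x)>\|x\|\quad\Longrightarrow\quad Tg(x)\ge g(x)\ \text{ for some }T\in\mathcal T_g. \tag{3.1}$$

For $|x^*|$ there is nothing to prove. For $\tilde g=\max(g,g')$ take $\mathcal T_g\cup\mathcal T_{g'}$. If, say, $\tilde g(x)=g(x)>\|x\|$, then some $T\in\mathcal T_g$ gives $T\tilde g(x)\ge Tg(x)\ge\tilde g(x)$. For $\tilde g=\max(g,T_0g)$ take $\mathcal T_g\cup\{T_0\}$. The points where $\tilde g=g$ are handled in the same way, and at the other points $\tilde g(x)=T_0g(x)\le T_0\tilde g(x)$. The claim follows by induction.

*Step 3.* Put $M:=\sup_{g\in\mathcal F}g(0)$, and suppose that $M<\infty$. Then $G:=\sup\mathcal F$ is even, convex and $1$-Lipschitz, and $\|\cdot\|\le G\le\|\cdot\|+M$. The family $\mathcal F$ is directed upwards and each test has finite support. Therefore

$$TG=\sup_{g\in\mathcal F}Tg\le G$$

for every test $T$. By Step 1, (a) holds.

*Step 4.* Suppose that $M=\infty$, and choose $g\in\mathcal F$ with $g(0)>2R$. Then $g>\|\cdot\|$ on $RB$. Write $g=\max_{i\le n}\ell_i$, with a list of affine functions having slopes in $B^*$ and invariant under $x\mapsto-x$. For $\tau>0$ set

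$$\tilde g:=\tau\log\sum_{i\le n}e^{\ell_i/\tau}.$$

This function is even, convex and $1$-Lipschitz, it has a Lipschitz derivative, and $g\le\tilde g\le g+\tau\log n$. Take $\tau$ so small that $\tau\log n<\kappa-\sigma(\nu)$ for all $(\nu,\kappa)\in\mathcal T_g$. Given $x\in RB$, (3.1) provides one of these tests with

$$\frac12\int D_x\tilde g\,d\nu\ge\frac12\int D_xg\,d\nu-\tau\log n\ge\kappa-\tau\log n>\sigma(\nu).$$

Hence $D_x\tilde g\notin\mathcal K$, and (b) holds. $\square$

*Remark 3.1.1.* The function $G$ is the value of a martingale control problem, and renorming by such a value is Pisier's idea [12]. Two features matter here. Separation supplies the costs $\kappa$ even when $\mathcal K$ has no largest element. Moreover, by (3.1), the approximations with finitely many steps fail to be smooth at *every* point where they exceed the norm.

**Proposition 3.2** (From a majorant to a norm). *If $\mathcal K$ is a rate satisfying* (a), *then there are a renorm $N$ and a constant $C$ such that $D_xN^2\in C\mathcal K$ for every $x\in B$.*

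*Proof.* Put $A:=1+M$, $F:=(1+G)^2$ and

$$N(x):=\inf_{t>0}tF(x/t).$$

Since $F$ is convex, $tF(x/t)$ is convex in $(x,t)$. So $N$ is convex, and it is clearly even and positively homogeneous. From $(1+\|\cdot\|)^2\le F\le(A+\|\cdot\|)^2$ we get $4\|x\|\le N(x)\le4A\|x\|$. Thus $N$ is a renorm.

Let $x\ne0$. Since $tF(x/t)\ge t+\|x\|^2/t$, the infimum is attained at some $t$ with

$$\|x\|/(4A)\le t\le4A\|x\|.$$

Put $y=x/t$ and $k=h/t$. By (2.1), $D_xN^2(h)\le t^2D_yF^2(k)$.

If $\|h\|\le\|x\|$, then $\|k\|\le\|y\|\le4A$, so $1+G\le9A$ at $y$ and $y\pm k$. Taylor's formula for $u\mapsto(1+u)^4$ and the Lipschitz property of $G$ give

$$D_yF^2(k)\le4(9A)^3D_yG(k)+12(9A)^2\|k\|^2.$$

If $\|h\|\ge\|x\|$, then $D_xN^2(h)\le128A^2\|h\|^2$. This last bound also covers $x=0$. With $C_1=4(9A)^3$, we obtain for all $h$

$$D_xN^2(h)\le C_1\big(t^2D_yG(h/t)+\|h\|^2\big).$$

If $\|x\|\le1/(4A)$, then $t\le1$, and (R1)–(R3) give $D_xN^2\in2C_1\mathcal K$. By (2.3), the constant $C=8AC_1$ works on $B$. $\square$

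*Remark 3.2.1.* Constructions of smooth norms from smooth functions are classical; see Fabian, Whitfield and Zizler [9]. The formula above changes $h$ only by a scalar factor, which is why it respects direction-dependent rates.

## 4. THE CONVERSE OF THE MEAN VALUE THEOREM

**Theorem 4.1** (Necessity of a smooth renorm). *Let $\partial$ be a quantitative subdifferential on $X$, with rates $\mathcal K_n$. The following are equivalent.*

(i) *$X$ has a $\partial$-smooth renorm.*

(ii) *$\partial$ satisfies the mean value inequality.*

(iii) *Every even convex Lipschitz function on $X$ with uniformly continuous Fréchet derivative is $\partial$-differentiable at one point at least.*

(iv) *There are a renorm $N$ and an integer $n$ such that $D_xN^2\in n\mathcal K_n$ for every $x\in B$.*

*Proof.* (i)⇒(ii) is [1, Theorem 4.2]. Its proof also uses positive multiples of $d^2_{[a,b]}$ and $\Delta_2$. These are $\partial$-differentiable because $\mathcal R$ is a cone.

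(ii)⇒(iii). Applied to $-g$, the inequality produces a point where $\partial(-g)$ is nonempty.

(iii)⇒(iv). Suppose that (iv) fails. By Proposition 3.2, none of the rates $k2^k\mathcal K_k$ satisfies (a). Theorem 3.1 then gives functions $g_k$ as in (b), with

$$D_xg_k\notin k2^k\mathcal K_k\qquad(x\in kB).$$

Put

$$g:=\sum_{k\ge1}2^{-k}\big(g_k-g_k(0)\big). \tag{4.1}$$

This function is even, convex and $1$-Lipschitz. The series of derivatives converges uniformly, so $g$ has a uniformly continuous derivative. By (iii), $D_xg\in n\mathcal K_n$ for some $x$ and $n$. For $k\ge\max(n,\|x\|)$ we get

$$D_xg_k\le2^kD_xg\in k2^k\mathcal K_k.$$

In view of (R2), this contradicts the choice of $g_k$.

(iv)⇒(i). By (2.3), $D_xN^2\in\lambda n\mathcal K_n$ whenever $\lambda\ge1$ and $x\in\lambda B$. The functions $d^2_{[a,b]}$ and $\Delta_2$ built from $N$ belong to $\mathcal C$. If $c\in[a,b]$ is $N$-nearest to $x$, then (2.1) gives

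$$D_xd^2_{[a,b]}\le D_{x-c}N^2\in\mathcal R.$$

Next choose $\lambda\ge1$ such that $x-v_j\in\lambda B$ for all $j$. Since $\lambda n\mathcal K_n$ is closed, is convex and contains $0$,

$$D_x\Delta_2=\sum_j\mu_jD_{x-v_j}N^2\in\lambda n\mathcal K_n.$$

Hence $N$ is $\partial$-smooth. $\square$

The hypothesis of [1] is therefore also necessary for the following results of that paper, taken one at a time.

**Corollary 4.2** (Subdifferential criteria). *Let $\partial$ be quantitative. Each of the following statements, asserted for all $f$, is equivalent to the existence of a $\partial$-smooth renorm.*

1. *The points where $\partial f$ is nonempty are dense in $\operatorname{dom}f$.*
2. *If all subgradients of $f$ have norm at most $C\ge0$, then $f$ is $C$-Lipschitz.*
3. *If all subgradients of $f$ are nonpositive on a cone $K$, then $f(x+h)\le f(x)$ for $x\in X$ and $h\in K$.*
4. *If $\partial f$ is quasimonotone, then $f$ is quasiconvex.*
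5. *If $\partial f$ is monotone, then $f$ is convex.*
6. *If $\partial f$ is monotone, then it is maximal monotone.*

*Proof.* Given a $\partial$-smooth renorm, apply [1, Corollary 3.2 and Theorems 5.2–5.6]. If there is none, take $g$ violating (iii) and put $f=-g$. Then $\partial f$ is empty everywhere. So statement 1 fails, and the hypotheses of statements 2–6 hold vacuously.

By (P1), $g$ is not constant. Since it is even and convex, $f(x)=f(-x)<f(0)$ for some $x$. This refutes statement 2 with $C=0$, statement 3 with $K=X$, and statements 4 and 5. Finally, the empty operator is not maximal monotone. $\square$

*Remark 4.2.1.* The assumption on $\partial$ cannot be omitted from Theorem 4.1 or Corollary 4.2. On Haydon's space [10], the subdifferentials $\partial^F$ and $\partial^G$ satisfy (iii), and by [7] they satisfy statement 1. They do not satisfy (i).

## 5. HÖLDER AND DINI REMAINDERS

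Call $X$ *$s$-smooth*, where $1<s\le2$, if it has a renorm $N$ with modulus of smoothness of power type $s$. This means that $D_xN(h)\le CN(h)^s$ whenever $N(x)=1$.

**Theorem 5.1** (Hölder remainders). *Let $1<s\le2$. Then $\partial^{s,\infty}$ satisfies the mean value inequality if and only if $X$ is $s$-smooth.*

*Proof.* Here (iv) says that $D_xN^2(h)\le C(\|h\|^s+\|h\|^2)$ for $x\in B$. By (2.2), homogeneity and the bound $D_xN(h)\le2N(h)$, this holds for some $C$ exactly when $N$ has power type $s$. $\square$

*Remark 5.1.1.* Sufficiency is contained in [1, 2]. For $s=2$, see Wang [13, §4].

For a Dini condition, (iv) bounds an integral over the scales separately at each point. The scales at which the norm behaves badly may vary from point to point, so (iv) is not a Dini condition on the modulus of smoothness. Averaging over the scales overcomes this.

**Theorem 5.2** (Dini remainders). *Let $1\le s<2$ and $1\le m<\infty$. Then $\partial^{s,m}$ satisfies the mean value inequality if and only if $X$ is $s'$-smooth for some $s'>s$.*

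*Proof.* Sufficiency follows from Theorem 5.1, since $\partial^{s',\infty}\subset\partial^{s,m}$.

For necessity, use the renorm given by (iv) as the norm of $X$. Put $\rho_0:=0$ and

$$\rho_x(r):=\sup_{\|h\|\le r}D_{x/\|x\|}\|\cdot\|^2(h)\qquad(x\ne0).$$

Renorming changes radii by bounded factors. Hence (iv) and (2.3) give

$$\sup_x\int_0^2\big(r^{-s}\rho_x(r)\big)^m\frac{dr}r<\infty. \tag{5.1}$$

*Step 1.* There is a constant $C$ such that, for all $x,h\in X$, all $0<u\le1$ and all integers $K\ge1$,

$$D_x\|\cdot\|^2(h)\le\|x\|^2\rho_x(u)+Cu^{s-2}\|h\|^2, \tag{5.2}$$

$$\frac1K\sum_{k=0}^{K-1}u_k^{-s}\rho_x(u_k)\le CK^{-1/m},\qquad\text{where }u_k:=2^{(k-K)/s}. \tag{5.3}$$

Indeed, $\rho_x$ is nondecreasing, so integration over $[r,2r]$ in (5.1) shows that $\rho_x(r)\le Cr^s$ for $r\le1$. Inequality (5.2) is trivial for $x=0$, so by homogeneity we may assume $\|x\|=1$. If $\|h\|\le u$, the first term suffices. If $u\le\|h\|\le1$, use $\|h\|^s\le u^{s-2}\|h\|^2$. If $\|h\|\ge1$, the left side is at most $8\|h\|^2$.

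For (5.3), note that $r^{-s}\rho_x(r)\ge\frac12u_k^{-s}\rho_x(u_k)$ on $[u_k,u_{k+1}]$. So (5.1) bounds $\sum_k(u_k^{-s}\rho_x(u_k))^m$ independently of $x$ and $K$. Now apply Hölder's inequality.

*Step 2.* Let $\beta_n$ be the supremum of $\|S_n\|_{L_2(X)}$ over all $X$-valued martingales $S_0=0,S_1,\dots,S_n$ with $\|S_i-S_{i-1}\|_{L_2(X)}\le1$ for every $i$. The sequence $(\beta_n)$ is nondecreasing and $\beta_n\le n$. Grouping increments into blocks gives $\beta_{nn'}\le\beta_n\beta_{n'}$. We claim that

$$\gamma_k:=2^{-2k/s}\beta_{2^k}^2\longrightarrow0.$$

Take such a martingale. Extend it by $S_i=0$ for $i<0$ and $S_i=S_n$ for $i>n$, and put $e_i:=\mathbb E\|S_i\|^2\le e_n$. Let $1\le l\le n$. Jensen's inequality gives $\mathbb E\|2S_i-S_{i+l}\|^2\ge e_i$. Together with (5.2), this yields

$$e_{i+l}-e_i\le\mathbb E\,D_{S_i}\|\cdot\|^2(S_{i+l}-S_i)\le\mathbb E\big[\|S_i\|^2\rho_{S_i}(u)\big]+Cu^{s-2}\beta_l^2.$$

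Sum over $1-l\le i\le n-1$. There are at most $2n$ terms, and the left sides add up to $le_n$. Thus

$$e_n\le\frac1l\sum_{i=1}^{n-1}\mathbb E\big[\|S_i\|^2\rho_{S_i}(u)\big]+\frac{2Cn}l\,u^{s-2}\beta_l^2.$$

Now let $n=2^{K+J}$, $l=2^k$ and $u=u_k$, where $0\le k<K$. Then $1/l=2^Ju_k^{-s}/n$, and the last term equals $2C\,2^J2^{2K/s}\gamma_k$. Averaging over $k$ and using (5.3), we obtain

$$e_n\le C2^JK^{-1/m}e_n+2C\,2^J2^{2K/s}\,\frac1K\sum_{k<K}\gamma_k.$$

Since $s<2$, we can fix an integer $J\ge1$ with $4C\,2^{J(1-2/s)}\le\frac12$. For all large $K$ we have $C2^JK^{-1/m}\le\frac12$. Absorbing the first term and taking the supremum over martingales gives

$$\gamma_{K+J}\le\frac1{2K}\sum_{k<K}\gamma_k.$$

By induction, $(\gamma_k)$ is bounded. It follows that $\limsup\gamma_k\le\frac12\limsup\gamma_k$, which proves the claim.

*Step 3.* By the claim, there are $n_0\ge2$ and $r\in(s,2]$ with $\beta_{n_0}\le n_0^{1/r}$. Monotonicity and submultiplicativity give $\beta_n\le(n_0n)^{1/r}$ for all $n$.

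We now use a theorem of Pisier [12, §3]. Suppose that $1<r\le2$ and that, for some constant $L$, all $X$-valued martingales starting at $0$ satisfy

$$\|S_n\|_{L_2(X)}\le Ln^{1/r}\max_{i\le n}\|S_i-S_{i-1}\|_{L_\infty(X)}.$$

Then $X$ is $s'$-smooth for every $s'\in(1,r)$. Our bound on $\beta_n$ gives this hypothesis, and we take $s'\in(s,r)$. $\square$

*Remark 5.2.1.* Passing from a little-$o$ estimate to a better exponent by submultiplicativity is also an idea of [12].

Outside superreflexive spaces, no prescribed improvement of the Fréchet remainder $o(\|h\|)$ can be guaranteed, even along a sequence of scales.

**Theorem 5.3** (Slow remainders). *Suppose that $X$ is not superreflexive, and let $\omega>0$ satisfy $\omega(r)=o(r)$ as $r\searrow0$. There is a convex Lipschitz function $g$ with uniformly continuous derivative such that*

$$\lim_{r\searrow0}\frac{\sup_{\|h\|\le r}D_xg(h)}{\omega(r)}=\infty\qquad\text{for every }x\in X.$$

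*Proof.* The dual $X^*$ is not superreflexive, so it has the finite tree property [11]. Thus there is $\delta>0$ such that, for every $n$, the ball $B^*$ contains points $x^*_\alpha$, indexed by the sign sequences of length at most $n$, with

$$x^*_{\alpha\pm}=x^*_\alpha\pm d_\alpha,\qquad\|d_\alpha\|>\delta.$$

Fix $r>0$ and let $\mathcal K:=\{p:\hat p(r)\le\delta r\}$. This set satisfies (R1) and (R2). Suppose that $G$ is as in Theorem 3.1(a). Choose $h_\alpha\in rB$ with $\langle d_\alpha,h_\alpha\rangle\ge\delta r$, and set $x_\emptyset=0$ and $x_{\alpha\pm}=x_\alpha\pm h_\alpha$.

From one level to the next, the mean of $\langle x_\alpha^*,x_\alpha\rangle$ increases by at least $\delta r$, while the mean of $G(x_\alpha)$ increases by at most $\delta r/2$. Since $\langle x^*_\alpha,x_\alpha\rangle\le G(x_\alpha)$, we get $n\delta r\le M+n\delta r/2$ for all $n$. This is impossible, so (b) holds.

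Choose $r_k\searrow0$ such that $k\,\omega(r)\le2^{-k}\delta r$ for $r\le r_{k-1}$. Let $g_k$ be given by (b) for $r=r_k$ and $R=k$, and define $g$ by (4.1). If $k\ge\|x\|$, then $D_xg_k(h)>\delta r_k$ for some $h\in r_kB$. For $r_k\le r\le r_{k-1}$, convexity gives

$$D_xg(rh/r_k)\ge2^{-k}\delta r\ge k\,\omega(r).\qquad\square$$

*Remark 5.3.1.* Cepedello Boiso [3] used finite trees in a related way, to obstruct approximation by differences of convex functions.

## 6. DIRECTION-DEPENDENT REMAINDERS

A norm $N$ is *uniformly Gâteaux smooth* if $\sup_{N(x)=1}D_xN(th)=o(t)$ for each $h$. Every separable space has such a renorm [5].

**Theorem 6.1** (Gâteaux and Fréchet rates). (a) *$X$ has a uniformly Gâteaux smooth renorm if and only if some quantitative subdifferential $\partial\subset\partial^G$ satisfies the mean value inequality.*

(b) *If some quantitative subdifferential $\partial\subset\partial^F$ satisfies the mean value inequality, then $X$ is reflexive.*

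*Proof.* Suppose first that the norm is uniformly Gâteaux smooth, and put $p_0:=\sup_{x\in B}D_x\|\cdot\|^2$. Fix $0<\varepsilon<1$. Applying (2.2) separately for $\|x\|\le\varepsilon$ and for $\varepsilon\le\|x\|\le1$, we get

$$p_0(th)\le4\varepsilon t\|h\|+2\sup_{\|y\|=1}D_y\|\cdot\|(th/\varepsilon)+2t^2\|h\|^2.$$

Hence $p_0(th)=o(t)$. The set $\mathcal K:=\{p:0\le p\le p_0\}$ is a rate, because $p_0\ge2\|\cdot\|^2$ and

$$\lambda^{-2}D_x\|\cdot\|^2(\lambda h)=D_{x/\lambda}\|\cdot\|^2(h).$$

With $\mathcal K_n=\mathcal K$, Proposition 2.3 gives a quantitative subdifferential contained in $\partial^G$. It satisfies (iv), and hence the mean value inequality.

Conversely, let $\partial\subset\partial^G$ be quantitative and satisfy the inequality. Let $N$ be given by (iv), and let $P$ be the pointwise closure of $\{D_xN^2:N(x)=1\}$. The members of $P$ are even convex functions lying between $0$ and $4N+2N^2$. So $P$ is compact and $P\subset\mathcal C$. By (2.3), (R1) and (R2), we also have $P\subset\mathcal R$.

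Each $p\in P$ satisfies $D_0p=2p\in\mathcal R$, so $\partial(-p)(0)\ne\emptyset$. Since $p$ is even and nonnegative and $\partial\subset\partial^G$, it follows that $p(th)/t\to0$ as $t\searrow0$. This convergence is monotone, so by Dini's theorem it is uniform on $P$. By (2.2), $N$ is uniformly Gâteaux smooth. This proves (a).

If $\partial\subset\partial^F$, the same argument gives $p(h)=o(\|h\|)$ for each $p\in P$. Use $N$ as the norm of $X$, and let $x^{**}$ be a unit vector of $X^{**}$. By Goldstine's theorem and compactness, there is a net of unit vectors $x_\alpha$ converging weak* to $x^{**}$ such that $D_{x_\alpha}N^2\to p\in P$. For $x^*,y^*\in B^*$, (2.2) gives

$$\tfrac12D_{x_\alpha}N^2(h)\ge\langle x^*,x_\alpha+h\rangle+\langle y^*,x_\alpha-h\rangle-2.$$

Suppose that $x^{**}$ is at least $1-\delta$ at both $x^*$ and $y^*$. Passing to the limit, we obtain

$$\|x^*-y^*\|\le\frac{\hat p(r)}{2r}+\frac{2\delta}r\qquad(r>0).$$

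Thus every sequence in $B^*$ maximizing $x^{**}$ is Cauchy, and $x^{**}$ attains its norm. By James's theorem $X^*$ is reflexive, and therefore so is $X$. $\square$

We conclude by comparing the definition of a $\partial$-smooth norm with its two natural alternatives.

**Example 6.2** (Pointwise smoothness is too weak). The space $c_0$ has a renorm $N$ of class $C^\infty$ off the origin [5]. Then $N^2$ is everywhere $\partial^{2,\infty}$-differentiable, and by (2.1) so are all the functions $d^2_{[a,b]}$. Yet the mean value inequality fails for $\partial^{2,\infty}$, by Theorem 5.1. So the condition on $\Delta_2$ cannot be dropped. In particular, Lipschitz smoothness "off the origin" in the examples of [1, §2] has to be understood with a uniform constant on the unit sphere.

**Example 6.3** (A common remainder is too strong). Let $X$ be the $\ell_2$-sum of the spaces $\ell_n^n$, $n\ge2$. It contains the spaces $\ell_\infty^n$ uniformly, so it is not superreflexive. Since $\ell_n$ has power type $2$, the second differences of its squared norm are bounded by $c_n\|\cdot\|^2$ for some constant $c_n$.

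Let $Q$ be the positive part of the unit ball of $\ell_2$, which is compact for coordinatewise convergence. For $a\in Q$ put

$$p_a(h):=2\|h\|^2+\sum_n\min\big(4a_n\|h_n\|,\;c_n\|h_n\|^2\big),$$

and let

$$\mathcal K:=\{p:0\le p\le p_a\text{ for some }a\in Q\}.$$

For fixed $h$, the map $a\mapsto p_a(h)$ is concave. It is also continuous, because the series converges uniformly on $Q$ by the Cauchy–Schwarz inequality. This gives (R1), and (R2) and (R3) are immediate. For each $j\ge2$,

$$p_a(h)\le\big(2+\max_{n\le j}c_n\big)\|h\|^2+4\Big(\sum_{n>j}a_n^2\Big)^{1/2}\|h\|.$$

Hence $p_a(h)=o(\|h\|)$. With $\mathcal K_n=\mathcal K$, we obtain a quantitative subdifferential $\partial^{\mathcal R}\subset\partial^F$.

For $x\in B$, applying (2.2) in each summand gives $D_x\|\cdot\|^2\le p_a$ with $a_n=\|x_n\|$. So (iv) holds, the norm is $\partial^{\mathcal R}$-smooth, and the mean value inequality is satisfied. However, no renorm $N$ has $\sup_{x\in B}D_xN^2\in\mathcal R$. Such a norm would be uniformly smooth, and $X$ would be superreflexive.

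*Remark 6.3.1.* We have not treated the remainder $o(\|h\|^s)$ with $1<s<2$, which lies between the conditions of Theorems 5.1 and 5.2. We do not know whether a smooth renorm is necessary for the corresponding subdifferential.
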